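# The additive duality gap in scheduling identical parallel machines to minimize total weighted completion time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrangean relaxation of the machine capacity constraints is analyzed for the problem of scheduling $n$ jobs on $m$ identical parallel machines to minimize total weighted completion time. Let $\Delta$ be the largest weight multiplied by the largest processing time. A polynomial-time algorithm is proposed which finds a schedule and multipliers such that the cost of the schedule exceeds the resulting lower bound by $O(\min\{m,n/m\})\Delta$, and hence by $O(\sqrt n)\Delta$. The error of the classical list scheduling rule can be of order $n\Delta$. Some polynomial growth is shown to be unavoidable. For every $\varepsilon>0$, both the best Lagrangean bound and the set partitioning bound can be more than $n^{1/5-\varepsilon}\Delta$ below the optimum. Unless $\mathrm P=\mathrm{NP}$, no pseudopolynomial algorithm always finds a schedule, or a lower bound, within this distance of the optimum.

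## 1. Introduction

We are given $n$ jobs and $m$ identical parallel machines, where $n>m$. Job $i$ has a positive integer *processing time* $p_i$ and a positive integer *weight* $w_i$. All jobs are available from time zero, each must run without interruption on one machine, and jobs on the same machine may not overlap. If $C_i$ is the *completion time* of job $i$, then the *cost* of a schedule is $\mathrm{WC}=\sum_i w_iC_i$. The minimum cost is denoted by $\mathrm{WC}^*$. We write $P=\sum_i p_i$, $W=\sum_i w_i$ and $\Delta=w_{\max}p_{\max}$. Thus, $\Delta$ bounds the cost of making one job wait for one other job.

The problem is NP-hard (Bruno et al. [8]). Belouadah and Potts [5] obtain lower bounds by charging a price $\lambda_t\ge0$ for the use of a machine during $[t-1,t]$. With the deadline $D=\lfloor P/m+(m-1)p_{\max}/m\rfloor$, their bound is

$$L(\lambda)=\sum_{i=1}^n\ \min_{C\in\{p_i,\dots,D\}}\Big\{w_iC+\sum_{t=C-p_i+1}^{C}\lambda_t\Big\}-m\sum_{t=1}^D\lambda_t. \tag{1}$$

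They derive multipliers from the shortest weighted processing time (SWPT) rule, which takes the jobs in nondecreasing order of $p_i/w_i$ and assigns each to a least loaded machine. When a dummy job of zero weight is included, they prove that the gap is at most $\sum_{i>m}w_i(p_i-1)$, with jobs numbered in SWPT order. They suggest that better multipliers be sought, and caution that a very tight bound may take pseudopolynomial time.

Related relaxations have since proved very accurate in practice. Examples are the set partitioning bound of Van den Akker et al. [2] and Chen and Powell [10], and the flow formulations of Kramer et al. [18]. The known guarantees are much weaker. Kawaguchi and Kyan [17] show that the SWPT rule has worst-case ratio $(1+\sqrt2)/2$. Chan et al. [9] establish this ratio as an upper bound for the time-indexed and set partitioning relaxations, and prove asymptotic optimality under distributional assumptions. Von Aspern et al. [3] obtain the same ratio from a relaxation in completion time variables. The approximation schemes of Skutella and Woeginger [22] and Epstein and Levin [12] have error $\varepsilon\,\mathrm{WC}^*$ for fixed $\varepsilon$, while the analysis of Eastman et al. [11] gives an additive error of $O(m)\Delta$. When $m$ is proportional to $n$, each of these worst-case guarantees permits an error of order $n\Delta$.

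Far more is known for neighbouring problems. The additive gap of the configuration relaxation for bin packing is at most polylogarithmic (Karmarkar and Karp [16]), and indeed at most logarithmic (Hoberg and Rothvoss [15]). Makespan on identical machines can be approximated within $\varepsilon p_{\max}$ (Buchem et al. [7]). It is natural to ask whether similar results hold here, with $\Delta$ as the unit.

We show that the worst-case gap is much smaller than $n\Delta$, but nevertheless grows as a power of $n$. Firstly, a schedule and multipliers satisfying

$$\mathrm{WC}-L(\lambda)\le\big(\min\{m/4,\ 147n/m\}+1\big)\Delta\le7\sqrt n\,\Delta$$

can be found in polynomial time. In particular, the gap is $O(\Delta)$ whenever $n/m$ is bounded. Secondly, for every $\varepsilon>0$, the gap can exceed $n^{1/5-\varepsilon}\Delta$ for every choice of multipliers, and it is strongly NP-hard to achieve an error of this size by any method.

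Section 2 gives properties of fractional schedules. Section 3 describes a procedure which merges jobs into composite jobs at small cost, and Section 4 uses it to construct the schedule and the multipliers. Instances with a large gap are presented in Section 5. Section 6 discusses what remains open.

## 2. Properties of fractional schedules

Let $\sigma$ be a finite sequence of jobs, which may be empty or contain repetitions. We denote its total processing time and weight by $p(\sigma)$ and $w(\sigma)$, and its cost when processed from time zero by $f(\sigma)$. For a concatenation,

$$f(\sigma\sigma')=f(\sigma)+f(\sigma')+p(\sigma)w(\sigma'). \tag{2}$$

A *grouping* $J$ is a partition of the jobs into nonempty sequences. Each member of $J$ is a composite job, whose constituents are processed consecutively. A *fractional schedule* for $J$ gives positive *masses* $y_\sigma$ to finitely many sequences $\sigma$ of members of $J$. The masses sum to $m$, and each member occurs with total mass one, counting repetitions. Its cost is $\sum_\sigma y_\sigma f(\sigma)$.

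Let $Z(J)$ be the minimum cost, and let $Z$ be this value for the grouping into single jobs. For that grouping, forbidding repetitions within a sequence gives the *set partitioning bound*, which is at least $Z$.

To see that the minimum exists, impose $p(\sigma)\le H$ for an integer $H\ge2P$, and take an optimal solution of the resulting finite linear program. Some sequence has length at most $P/m$. No last member of a sequence starts later than $P/m$, since a small mass of it could otherwise be moved profitably to the end of that short sequence. Hence all lengths are at most $2P$, and the optimal value does not depend on $H$.

It follows that $Z(J)$ is the value of the time-indexed linear program

$$\begin{aligned}
\text{minimize}\quad&\sum_{i\in J}\sum_{s=0}^{H-p(i)}\big(f(i)+s\,w(i)\big)z_{is},\\
\text{subject to}\quad&\sum_s z_{is}=1\quad(i\in J),\\
&\sum_{i\in J}\ \sum_{s:\,s<t\le s+p(i)}z_{is}\le m\quad(t=1,\dots,H),\qquad z\ge0.
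\end{aligned}\tag{3}$$

Indeed, a fractional schedule with lengths at most $H$ gives a solution of (3). Conversely, a solution of (3) is a flow of value $m$ from time $0$ to time $H$ if slack is regarded as idle time. Decomposing the flow into paths and deleting idle time gives a fractional schedule of no greater cost. An optimal fractional schedule is therefore found in time polynomial in $P$ and the input length.

Our first result is the argument of Eastman et al. [11], applied to fractional schedules.

**Theorem 1.** *The SWPT schedule has cost at most $Z+m\Delta/4$.*

**Proof.** Let $\ell_\sigma(\rho)$ be the total processing time of the jobs in $\sigma$ with $w_i/p_i\ge\rho$. Expanding the square shows that

$$f(\sigma)\ge\frac12\sum_{i\in\sigma}w_ip_i+\frac12\int_0^\infty\ell_\sigma(\rho)^2\,d\rho, \tag{4}$$

with equality if $\sigma$ is in SWPT order. The mean $\bar\ell(\rho)=\sum_\sigma y_\sigma\ell_\sigma(\rho)/m$ is the same for all fractional schedules. By convexity,

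$$Z\ge\frac12\sum_iw_ip_i+\frac m2\int_0^\infty\bar\ell(\rho)^2\,d\rho.$$

In the SWPT schedule, the $m$ values $\ell_\sigma(\rho)$ differ by at most the largest processing time of a job with $w_i/p_i\ge\rho$. This is at most $\min\{p_{\max},w_{\max}/\rho\}$. Numbers in an interval of length $\alpha$ have variance at most $\alpha^2/4$, so the cost exceeds $Z$ by at most

$$\frac m8\int_0^\infty\min\{p_{\max},w_{\max}/\rho\}^2\,d\rho=\frac{m\Delta}4.\qquad\square$$

A *cut* of a sequence is a division $\sigma=\sigma'\sigma''$. Its *position* is $(p(\sigma'),w(\sigma''))$, and it is *interior* if both parts are nonempty. These are the coordinates of a two-dimensional Gantt chart [11, 14]. The next result is a fractional counterpart of the interchanges of composite jobs used as a dominance rule in [5].

**Theorem 2.** *In an optimal fractional schedule for $J$, no two cuts have positions $(t,v)$ and $(t',v')$ with $t<t'$ and $v<v'$. Every interior cut lies in $(0,P/m]\times(0,W/m]$. If $|J|>m$, then no sequence is empty.*

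**Proof.** Two such cuts would belong to different sequences. By (2), interchanging the parts after the cuts changes the cost by $-(t'-t)(v'-v)<0$ per unit of mass. This proves the first assertion.

Some sequence has a cut at $(t,0)$ with $t\le P/m$, and some sequence has a cut at $(0,v)$ with $v\le W/m$. Comparison with these cuts proves the second assertion. If $|J|>m$, then an interior cut exists, which excludes a cut at $(0,0)$. $\square$

## 3. The merging procedure

Throughout this section, $J$ is a grouping with $N>m$ members, which we simply call jobs. We are given an optimal fractional schedule for $J$ and a positive integer $k$. Let

$$R=N-m,\qquad\alpha=\frac P{mk},\qquad\beta=\frac W{mk}.$$

We construct a grouping with $m+O(k)$ members at an additional cost of $O(R\alpha\beta)$.

### 3.1. A balanced flow

Divide the rectangle of Theorem 2 into *cells* $((a-1)\alpha,a\alpha]\times((b-1)\beta,b\beta]$, where $a,b\in\{1,\dots,k\}$. By Theorem 2, for each value of $a-b$, at most one cell contains an interior cut. Thus, at most $2k-1$ cells are occupied.

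Form a network whose nodes are a source, a sink and the occupied cells. Each occurrence of a job in the fractional schedule defines an arc $e$, which *carries* that job, denoted by $\sigma_e$. The *tail position* $(t_e,v_e)$ and *head position* $(t'_e,v'_e)$ of $e$ are the positions of the cuts immediately before and after the occurrence. Hence

$$(t'_e,v'_e)=(t_e+p(\sigma_e),\ v_e-w(\sigma_e)). \tag{5}$$

The arc leaves the source if $t_e=0$, and otherwise leaves the cell containing its tail position. It enters the sink if $v'_e=0$, and otherwise enters the cell containing its head position.

Consider flows $x\ge0$ satisfying the following conditions.

- The arcs carrying each job have total flow one.
- The total flow leaving the source is $m$.
- Each occupied cell $c$ satisfies

$$\sum_{e\text{ enters }c}x_e\,(1,t'_e,v'_e)=\sum_{e\text{ leaves }c}x_e\,(1,t_e,v_e). \tag{6}$$

Thus, mean position is conserved as well as flow. The *nominal cost* of $x$ is $\sum_ex_e\big(f(\sigma_e)+t_ew(\sigma_e)\big)$.

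The given fractional schedule defines such a flow, of nominal cost $Z(J)$. We compute a basic solution $x$ of minimum nominal cost, and delete arcs with zero flow. There are fewer than $N+6k$ equations, and each job is carried by at least one remaining arc. Therefore, fewer than $6k$ jobs are carried by more than one arc. We call these jobs *split* and the others *whole*.

### 3.2. Removal of loops

A *loop* is an arc which leaves and enters the same cell. Let $F_c$ be the flow entering cell $c$ on arcs other than loops, which equals the flow leaving it on such arcs. The total flow on all arcs is $N$, of which $m$ leaves the source, so

$$\sum_cF_c\le R. \tag{7}$$

If $F_c=0$, then (5) and (6) show that $c$ has no loops, and we delete it. Otherwise, let $\mu_c^-$ be the mean head position of the entering arcs, and $\mu_c^+$ the mean tail position of the leaving arcs, with loops excluded. All means are weighted by flow. Both points lie in $c$, and (5) and (6) give

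$$\sum_{e\text{ a loop at }c}x_e\big(p(\sigma_e),-w(\sigma_e)\big)=F_c(\mu_c^+-\mu_c^-). \tag{8}$$

Weighted by flow, the loops therefore have total processing time at most $\alpha F_c$ and total weight at most $\beta F_c$. Define the *size* of a sequence $\sigma$ as $p(\sigma)/\alpha+w(\sigma)/\beta$. Each job on a loop has size less than 2, and the loops at $c$ have total size at most $2F_c$, again weighted by flow.

We replace $c$ by two nodes $c^-$ and $c^+$. Its entering arcs now enter $c^-$, and its leaving arcs now leave $c^+$. The loops are replaced by arcs from $c^-$ to $c^+$ with total flow $F_c$, as follows.

Concatenate the whole jobs on loops at $c$ into *bundles*, closing a bundle as soon as its size reaches 2. Every bundle has size less than 4, and all except possibly the last have size at least 2. There are thus at most $F_c+1$ bundles. Let $g_c$ be the total flow on loops at $c$ which carry split jobs, and set

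$$h=\max\{0,\lfloor F_c-g_c\rfloor\},\qquad F'_c=F_c-h\le g_c+1.$$

Create $h$ arcs of flow one, which carry the first $h$ bundles. If the bundles run out, then the remaining arcs carry the empty sequence.

The remaining *items* are at most $F'_c+1$ bundles, each of mass one, and the split jobs on loops, with their flows as masses. Their total size, weighted by mass, is at most $2F'_c$. This is immediate if $h=0$, or if $h$ bundles of size at least 2 have been used. In any other case no bundle remains, and the total is at most $2g_c\le2F'_c$. In particular, nothing remains if $F'_c=0$.

If $F'_c>0$, we use a sorting device similar to that of Shmoys and Tardos [21]. Arrange the items in nonincreasing order of size as consecutive half-open intervals, starting at zero, with lengths equal to their masses. For $\theta\in[0,F'_c)$, form the sequence of items found at $\theta,\theta+F'_c,\theta+2F'_c,\dots$. The first item has size less than 4. Each later item has size at most the average size over the preceding interval of length $F'_c$, so the later items have total size at most 2.

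For each distinct sequence obtained, possibly empty, create an arc which carries it. Its flow is the measure of the corresponding set of values of $\theta$. This preserves the mass of every item, and creates at most one more arc than there are items.

Every new arc carries a sequence of size at most 6. We give it tail position $\mu_c^-$, and define its head position by (5). By (8), the mean head position of the new arcs is $\mu_c^+$. Hence (6) holds at both $c^-$ and $c^+$. The network is now acyclic, because $a-b$ increases along every arc between different cells. It has fewer than $4k$ intermediate nodes.

Let $t$ be the first coordinate of $\mu_c^-$. A job on a loop at $c$ had nominal start time at least $t-\alpha$, and on a new arc it has nominal start time at most $t+6\alpha$. The nominal cost thus increases by at most $7\alpha\beta F_c$ for each cell. By (7), it is now at most

$$Z(J)+7R\alpha\beta. \tag{9}$$

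Call an arc *whole* if it is an original arc carrying a whole job, or one of the $h$ unit arcs created for a cell. Call all other arcs *split*. Since $F'_c\le g_c+1$, the split arcs have total flow at most $6k+2k=8k$. They carry at most $6k$ split jobs and at most $\sum_c(F'_c+1)\le10k$ bundles.

### 3.3. Analysis of the cost

A *routing* specifies, at each intermediate node, a nonnegative matrix $\pi(e,e')$ indexed by the entering and leaving arcs, with row sums $x_e$ and column sums $x_{e'}$. Give each source-to-sink path $e_0,\dots,e_r$ the mass

$$x_{e_0}\prod_{l=1}^r\frac{\pi(e_{l-1},e_l)}{x_{e_{l-1}}}. \tag{10}$$

By induction in topological order, the paths through $e$ have total mass $x_e$. Concatenating the sequences carried along each path therefore gives a fractional schedule. At a node with flow $F$, the *proportional routing* uses $\pi(e,e')=x_ex_{e'}/F$.

Actual start times differ from nominal ones, and the differences accumulate along a path. The following result shows that their effects on the cost largely cancel. Its proof is a discrete analogue of the forward and backward martingale decomposition of Lyons and Zheng [20].

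**Theorem 3.** *The proportional routing has cost at most $Z(J)+9R\alpha\beta$.*

**Proof.** Let $t_e+d_e$ be the mean actual start time of $\sigma_e$ over the paths through $e$. Then $d_e=0$ for arcs leaving the source. By (5), the cost exceeds the nominal cost by

$$E=\sum_ex_ed_e(v_e-v'_e).$$

Consider an intermediate node $c$. Let $(\bar t_c,\bar v_c)$ be the mean head position of its entering arcs. By (6), this is also the mean tail position of its leaving arcs. Let $\bar d_c$ be the mean of $d_e$ over the entering arcs, so that paths reach $c$ at mean time $\bar t_c+\bar d_c$. Under proportional routing, this is the mean start time on every leaving arc. Therefore,

$$d_e-\bar d_c=\bar t_c-t_e\qquad\text{for each }e\text{ leaving }c. \tag{11}$$

In particular, $\bar d_c$ is also the mean of $d_e$ over the leaving arcs.

Write $\sum^+$ for a sum, weighted by $x_e$, over all intermediate nodes $c$ and arcs $e$ leaving $c$. Define $\sum^-$ similarly for entering arcs. Since $d_e=0$ at the source and $v'_e=0$ at the sink,

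$$\begin{aligned}
E&={\sum}^+d_ev_e-{\sum}^-d_ev'_e\\
&={\sum}^+(d_e-\bar d_c)(v_e-\bar v_c)-{\sum}^-(d_e-\bar d_c)(v'_e-\bar v_c).
\end{aligned}\tag{12}$$

Also, $\sum^-d_e^2\le\sum_ex_ed_e^2=\sum^+d_e^2$. Subtracting the squared means from both sides and using (11), we obtain

$${\sum}^-(d_e-\bar d_c)^2\le{\sum}^+(d_e-\bar d_c)^2={\sum}^+(t_e-\bar t_c)^2. \tag{13}$$

It remains to bound the variances of the positions. The head positions of arcs entering $c^-$ lie in one cell, as do the tail positions of arcs leaving $c^+$. The arcs from $c^-$ to $c^+$ have identical tail positions. Their weights lie in $[0,6\beta]$ and have mean at most $\beta$, so their values $v'_e$ have variance at most $6\beta^2$. Hence (7) gives

$${\sum}^+(t_e-\bar t_c)^2\le\frac{R\alpha^2}4,\qquad{\sum}^+(v_e-\bar v_c)^2\le\frac{R\beta^2}4,\qquad{\sum}^-(v'_e-\bar v_c)^2\le\frac{25R\beta^2}4.$$

Applying the Cauchy–Schwarz inequality to (12), and using (13), yields $E\le\frac14R\alpha\beta+\frac54R\alpha\beta$. The result follows from (9). $\square$

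### 3.4. Formation of composite jobs

We now alter the routing, without increasing its cost, so that most whole arcs have a unique successor.

Consider a node at which the routing is still proportional. Suppose that it has flow $F$, that $a$ whole arcs enter it, and that $b$ whole arcs leave it. Let $h=\lfloor ab/F\rfloor\le\min\{a,b\}$. If $h=0$, we make no change. Otherwise, number the whole entering arcs and the whole leaving arcs, and *link* the first $h$ of each in pairs by setting $\pi(e,e')=1$. All other entries involving a linked arc are zero. The remaining entries are given in Table 1.

**Table 1.** Values of $\pi(e,e')$ for arcs which are not linked

| | $e'$ whole | $e'$ split |
|---|---|---|
| $e$ whole | $\dfrac{ab/F-h}{(a-h)(b-h)}$ | $\dfrac{a\,x_{e'}}{(a-h)F}$ |
| $e$ split | $\dfrac{b\,x_e}{(b-h)F}$ | $\dfrac{x_ex_{e'}}F$ |

The split entering and leaving arcs have total flows $F-a$ and $F-b$, from which the required row and column sums follow. No entry with a zero denominator occurs. In the boundary case $h=a$, we have $b=F$ and $ab/F=h$, so the sums remain correct. The case $h=b$ is symmetric.

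Cyclically shifting the two numberings gives $ab$ such matrices, whose average is the proportional matrix. A path visits the node at most once. By (10), the cost is therefore an affine function of this matrix when the other matrices are fixed. The best of the $ab$ choices does not increase the cost. We make this choice at each node in turn.

**Theorem 4.** *Given a grouping $J$ with $|J|>m$ and a positive integer $k$, one can find a grouping $J'$ with $|J'|\le m+28k$ and a fractional schedule for $J'$, represented by a routing, of cost at most*

$$Z(J)+9\,(|J|-m)\frac{PW}{m^2k^2}.$$

*At least $m-20k$ members of $J'$ each form, on their own, a sequence of mass one. The running time is polynomial in $P$, $k$ and the input length.*

**Proof.** At each node, the number of whole entering arcs which are not linked is

$$a-h\le\frac{a(F-b)}F+1\le(F-b)+1.$$

Summing over nodes gives at most $8k+4k=12k$. The same bound holds for leaving arcs.

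The links divide the whole arcs into maximal *chains*. A path of positive mass which uses one arc of a chain uses the entire chain. Let $J'$ consist of the nonempty sequences carried along chains, together with the split jobs and the bundles on split arcs. The routing then defines a fractional schedule for $J'$, whose cost is bounded by Theorem 3.

Between $m-8k$ and $m$ chains begin at the source, and at most $12k$ begin elsewhere. Hence $|J'|\le m+12k+6k+10k$. At most $12k$ chains end before the sink, so at least $m-20k$ run from source to sink. Each of these is a sequence of mass one which consists of a single member of $J'$.

Both linear programs and the network have polynomial size. The cost of a routing is evaluated without listing its paths, by computing mean start times in topological order. $\square$

## 4. The rounding algorithm

Following the strategy of Karmarkar and Karp [16], we repeatedly reduce the problem and solve the relaxation again.

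**Rounding Algorithm.**

*Step 1.* Let $J$ be the grouping into single jobs, and set $k_0=\lceil14n/m\rceil$. Let $k$ be the first of $k_0,2k_0,4k_0,\dots$ for which $n-m\le56k$.

*Step 2.* If $|J|\le m$, give each member of $J$ its own machine and stop. Otherwise, apply Theorem 4 and replace $J$ by $J'$.

*Step 3.* If $k>k_0$, halve $k$ and go to Step 2.

*Step 4.* Give a machine to each member of $J$ which arises from a source-to-sink chain. Separate the other members into their original jobs, and schedule these on the remaining machines by the SWPT rule.

**Theorem 5.** *The Rounding Algorithm generates a schedule of cost at most $Z+147(n/m)\Delta$, in time polynomial in $P$ and the input length.*

**Proof.** By Theorem 4, $|J|-m\le56k$ whenever Step 2 is entered. Each application of that theorem therefore adds at most $504PW/(m^2k)$ to the cost. Since $PW\le n^2\Delta$, these additions total at most

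$$\frac{1008\,PW}{m^2k_0}\le72\frac nm\Delta.$$

If the algorithm stops in Step 2, then its schedule has cost $\sum_{i\in J}f(i)$, which is at most $Z(J)$ by (2).

Otherwise, $m'\le20k_0$ machines remain in Step 4. Removing the source-to-sink chains from the final fractional schedule leaves a fractional schedule for the remaining jobs on $m'$ machines. In particular, no jobs remain if $m'=0$. By Theorem 1, the SWPT rule adds at most $5k_0\Delta\le75(n/m)\Delta$.

There are $O(\log n)$ iterations, so the time bound follows from Theorem 4. $\square$

We next remove the dependence of the running time on $P$, and recover the multipliers.

**Theorem 6.** *There is a deterministic algorithm, polynomial in the binary input length, which finds a schedule of cost $\mathrm{WC}$ and multipliers $\lambda\ge0$ such that*

$$\mathrm{WC}-L(\lambda)\le\big(\min\{m/4,\ 147n/m\}+1\big)\Delta\le7\sqrt n\,\Delta.$$

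*The multipliers are specified as a step function with $O(n^3)$ steps.*

**Proof.** Set $u=\max\{1,\lfloor p_{\max}/n^2\rfloor\}$ and $p'_i=\lfloor p_i/u\rfloor\le2n^2$. Discard jobs with $p'_i=0$, and let $Z'$ be the fractional optimum of the reduced problem. By Theorems 1 and 5, we find in polynomial time a schedule for it of cost

$$\mathrm{WC}'\le Z'+\min\{m/4,\ 147n/m\}\Delta/u.$$

This is trivial if at most $m$ jobs remain.

Restore the processing times, and put the discarded jobs first on one machine. Since $p_i-up'_i\le u-1\le p_{\max}/n^2$, each completion time is at most $u$ times its reduced value plus $p_{\max}/n$. Here the reduced value for a discarded job is zero. Thus, $\mathrm{WC}\le u\,\mathrm{WC}'+\Delta$.

Solve (3) for the reduced problem with $H=\lceil2P/u\rceil=O(n^3)$. Linear programming duality gives $\lambda'\ge0$ such that

$$Z'=\sum_{i:\,p'_i>0}\ \min_{0\le s\le H-p'_i}\Big\{w_i(s+p'_i)+\sum_{t=s+1}^{s+p'_i}\lambda'_t\Big\}-m\sum_{t=1}^H\lambda'_t. \tag{14}$$

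Set $\lambda_t=\lambda'_{\lceil t/u\rceil}$ for $t\le uH$, and note that $D\le uH$. If a retained job $i$ starts at time $S$, then its term in (1) is at least

$$w_i(S+up'_i)+\sum_{t=S+1}^{S+up'_i}\lambda_t.$$

For $0\le S\le u(H-p'_i)$, this expression is affine between consecutive multiples of $u$. Its minimum is therefore $u$ times the corresponding minimum in (14). Discarded jobs contribute nonnegative terms, and $\sum_{t\le D}\lambda_t\le u\sum_t\lambda'_t$. Hence $L(\lambda)\ge uZ'$, which proves the first inequality.

The second inequality follows from $\min\{m/4,147n/m\}\le\sqrt{147n}/2$ and $n\ge2$. $\square$

Since $\mathrm{WC}^*\ge w_{\min}p_{\min}n^2/(2m)$, the relative gap is $O(1/n)$, uniformly in $m$, whenever $w_{\max}/w_{\min}$ and $p_{\max}/p_{\min}$ are bounded. The SWPT rule has no such property. On $2r$ machines, take $2r$ jobs with $(p_i,w_i)=(1,3)$ and $r$ jobs with $(p_i,w_i)=(2,5)$. The rule has cost $21r$, whereas processing the unit jobs in pairs gives cost $19r$.

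## 5. Instances with a large gap

### 5.1. The construction

A *partition problem* is specified by $d\in\{3,5\}$ and positive integers $g$, $B$ and $a_1,\dots,a_{dg}$, where $a_i\le B$ and $\sum_ia_i=gB$. It is *solvable* if the numbers can be divided into $g$ sets, each containing $d$ numbers with sum $B$. It is *fractionally solvable* if such sets can be given nonnegative masses which cover each number exactly once.

We place many copies of a partition problem in each of many periods. If the problem is not solvable, then each copy forces either a large error in a machine load for one period, or a small error which persists. The parameters are chosen to make these equally expensive.

To keep the copies apart, we use Behrend's construction [4], as is done in reductions for subset sum [1]. Let $r\ge3$ and $h\ge2$ be integers. Among the vectors in $\{0,\dots,h-1\}^r$, we can find $K=\lceil h^{r-2}/r\rceil$ with the same Euclidean norm. Read them as integers in base $dh$, and add $Q=(dh)^r$ to each, to obtain $b_1,\dots,b_K\in[Q,2Q)$.

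A sum of $d$ of these numbers, with repetitions allowed, equals $db_\kappa$ only if every term is $b_\kappa$. Indeed, no carries occur, and a point on a sphere is not an average of other points on that sphere.

Define

$$q=d+1,\qquad M=qB+1,\qquad V=6qdMQ,\qquad U=2qV,$$
$$T=V^2,\qquad G=gK,\qquad m=TG.$$

A *kit* of type $\kappa\in\{1,\dots,K\}$ consists of the following *short* jobs:

- $dg$ jobs of the first kind, with processing times $V+Mb_\kappa+a_i$;
- $g$ jobs of the second kind, each with processing time $V-dMb_\kappa-B$.

Each of these processing times differs from $V$ by at most $3dMQ=V/(2q)$. A *long* job has processing time $U$.

A set of $q$ short jobs is *exact* if its total processing time is $qV=U/2$. We claim that an exact set consists of $d$ jobs of the first kind and one of the second, all of the same type, and that its numbers $a_i$ sum to $B$.

To verify this, write its total processing time as $qV+MX+Y$, where $X$ collects the terms in the $b_\kappa$ and $|Y|\le qB<M$. Then $X=Y=0$. If there is no job of the second kind, then $X>0$. If there are at least two, then $X<2(d-1)Q-2dQ<0$. There is thus exactly one, and the claim follows from the choice of the $b_\kappa$.

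The scheduling problem has $m$ machines and $2T$ *batches* of jobs. For each *period* $s=1,\dots,T$:

- batch $2s-1$ contains one kit of each type and $(s-1)G$ long jobs;
- batch $2s$ contains $m-sG$ long jobs.

A job $i$ in batch $b$ has weight $(2T+1-b)p_i$. Hence

$$n=(T+d)m,\qquad p_{\max}=U,\qquad\Delta\le2TU^2\le288T^2. \tag{15}$$

### 5.2. Analysis of the construction

By Smith's rule [23], we may assume that each machine processes its jobs in batch order. For such a sequence, let $\ell_s$ be the processing time from batches $1,\dots,2s-1$, and let $z_s$ be the number of jobs from batch $2s$. By (4), its cost is

$$\frac12\sum_{i\in\sigma}w_ip_i+\frac12\sum_{s=1}^T\big(\ell_s^2+(\ell_s+z_sU)^2\big).$$

Define its *penalty* in period $s$ as

$$\varphi_s=\Big(\ell_s+\frac{z_sU}2-\big(s-\tfrac12\big)U\Big)^2+\frac{z_s(z_s-1)U^2}4\ \ge0. \tag{16}$$

The cost of the sequence differs from $\sum_s\varphi_s$ by an affine function of its job incidence vector. Consequently, every schedule or fractional schedule in batch order has cost $Z_0$ plus its total penalty. The constant $Z_0$ depends only on the data, and is computable in polynomial time.

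**Theorem 7.** *For the instance above, the following statements hold.*

(a) *If the partition problem is solvable, then $\mathrm{WC}^*=Z_0$.*

(b) *If it is fractionally solvable, then the set partitioning bound and every bound $L(\lambda)$ are at most $Z_0$.*

(c) *If it is not solvable, then $\mathrm{WC}^*\ge Z_0+10^{-6}K\Delta$.*

**Proof.** (a) Divide the machines into $T$ groups of $G$. In period $s$, divide the short jobs of batch $2s-1$ into $G$ exact sets, and give one to each machine of group $s$. Each machine in an earlier group receives one long job from batch $2s-1$. Each machine in a later group receives one from batch $2s$. Then $(\ell_s,z_s)$ is always $((s-\frac12)U,0)$ or $((s-1)U,1)$, so every penalty is zero.

(b) Within a kit, combine each set of the fractional solution with each job of the second kind, using $1/g$ of its mass. In period $s$, this gives exact sets of total mass $G$ which cover each new short job once. Proceed as in (a), but let each machine of group $s$ use each of these sets with $1/G$ of its mass.

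The resulting fractional schedule has cost $Z_0$ and no repetitions, and all its sequences have length $P/m\le D$. Each minimum in (1) is at most the corresponding average over this fractional schedule, and at most mass $m$ is in process at any time. Therefore $L(\lambda)\le Z_0$.

(c) Consider any schedule in batch order. Let $\Phi_s$ be its total penalty in period $s$, and let $\Phi=\sum_s\Phi_s$. We say that in period $s$ a machine *holds* its short jobs from batches $1,\dots,2s-1$. Suppose that it holds $\nu$ jobs, of total processing time $\gamma$. The expression which is squared in (16) is congruent to $\gamma$ modulo $qV$. We obtain two facts.

(i) If $\nu<q$ and $z_s=0$, then $\varphi_s\ge V^2/4$. For $\nu>0$, this follows from $V/2\le\gamma\le qV-V/2$. For $\nu=0$, it follows because $\ell_s$ is a multiple of $U$.

(ii) If $\nu=q$ and the jobs held are not an exact set, then $\varphi_s\ge1$, because $1\le|\gamma-qV|\le V/2$.

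Let $X_s$ be the number of short jobs held in period $s$ by machines with $\nu\ne q$, and set $X_0=0$. At least $sG$ machines have $z_s=0$. By (i), at least $sG-4\Phi_s/T$ machines therefore have $\nu\ge q$.

Set aside $q$ jobs from every machine with $\nu\ge q$. Of the $qsG$ jobs held, at most $4q\Phi_s/T$ remain. A machine with $\nu\ne q$ accounts for at least $\nu/(q+1)$ of them. Since $q\le6$,

$$X_s\le4q(q+1)\Phi_s/T\le168\,\Phi_s/T. \tag{17}$$

Call a machine *spoiled in period $s$* if it then holds exactly $q$ jobs, all from batch $2s-1$, which are not an exact set. A machine is spoiled in at most one period. Let $A$ be the number spoiled in periods $s\le T/2$.

In each period $s'>T/2$, such a machine either holds the same jobs, so that (ii) applies, or holds more than $q$ jobs. As $T\ge168$, we have $A\le\Phi_{s'}+X_{s'}\le2\Phi_{s'}$. Summing over these $T/2$ periods gives

$$A\le4\Phi/T. \tag{18}$$

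Now consider a kit of period $s\le T/2$. Suppose that each of its jobs is on a machine which, in period $s$, holds an exact set drawn entirely from batch $2s-1$. By the claim in Subsection 5.1, these sets lie within the kit and solve the partition problem, which is impossible. Hence some job of the kit is on a machine which satisfies one of the following.

- It holds a number of jobs other than $q$ in period $s$.
- It holds $q$ jobs in period $s$, and between $1$ and $q-1$ in period $s-1$.
- It is spoiled in period $s$.

The first two cases account for at most $X_s$ and $qX_{s-1}$ kits of period $s$, respectively. Each spoiled machine accounts for at most $q$ kits. By (17) and (18),

$$\frac{KT}2\le\sum_{s\le T/2}(X_s+qX_{s-1})+qA\le(7\cdot168+24)\frac\Phi T=\frac{1200\,\Phi}T.$$

Thus, $\Phi\ge KT^2/2400$, which is at least $10^{-6}K\Delta$ by (15). $\square$

### 5.3. Consequences

For any instance, let $\Gamma=\max\{n^{1/5},\ m^{1/3},\ (n/m)^{1/2},\ p_{\max}\}$.

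**Theorem 8.** *Let $\varepsilon\in(0,1)$ be fixed, and let $m$ be part of the input.*

(a) *There are instances with $n$ arbitrarily large for which $\mathrm{WC}^*$ exceeds both $\max_{\lambda\ge0}L(\lambda)$ and the set partitioning bound by more than $\Gamma^{1-\varepsilon}\Delta$.*

(b) *Unless $\mathrm P=\mathrm{NP}$, no pseudopolynomial algorithm always finds a schedule of cost at most $\mathrm{WC}^*+\Gamma^{1-\varepsilon}\Delta$, and none always finds a lower bound of at least $\mathrm{WC}^*-\Gamma^{1-\varepsilon}\Delta$.*

**Proof.** Fix $r$ such that $(1-\varepsilon)(r+1)<r-2$, and take $h\ge gB$. With constants depending only on $r$, we have $V=O(h^{r+1})$ and $G=O(h^{r-1})$. It follows from $m=V^2G$ and (15) that $\Gamma=O(h^{r+1})$. Since $K\ge h^{r-2}/r$, there is a constant $h_0$ such that

$$10^{-6}K>\Gamma^{1-\varepsilon}\qquad\text{whenever }h\ge\max\{gB,h_0\}. \tag{19}$$

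(a) We use the Petersen graph, following Kurpisz et al. [19]. Number its vertices $0,\dots,9$, and associate the number $4^i+4^j$ with each edge $ij$. Let $d=5$, $g=3$ and $B=\sum_{i=0}^94^i$. Since every vertex has degree three, a set of edges has sum $B$ precisely when it is a perfect matching.

The graph has six perfect matchings, and each edge lies in two of them. Giving each matching mass $1/2$ shows that the partition problem is fractionally solvable. It is not solvable, because the graph has no 3-edge-colouring. Theorem 7 and (19) give the result as $h$ increases.

(b) For $d=3$, deciding solvability is NP-complete even when the numbers are written in unary [13]. Take $h=\max\{gB,h_0\}$. The scheduling instance is constructed in polynomial time, and all its numbers are polynomially bounded. By Theorem 7 and (19), $\mathrm{WC}^*=Z_0$ if the partition problem is solvable, and $\mathrm{WC}^*>Z_0+\Gamma^{1-\varepsilon}\Delta$ otherwise. A schedule or a lower bound of the stated accuracy distinguishes these cases. $\square$

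## 6. Concluding remarks

Multipliers computable in polynomial time certify a schedule to within $O(\min\{m,n/m\})\Delta$ of the optimum. On the other hand, the polylogarithmic additive guarantees for bin packing have no counterpart here. Even optimal multipliers leave a gap which, in units of $\Delta$, can grow as a power of $n$. Unless $\mathrm P=\mathrm{NP}$, the same is true of every lower bound computable in pseudopolynomial time.

The exact rate of growth is not determined. Its exponent lies between $1/5$ and $1/2$ in terms of $n$, between $1/3$ and $1$ in terms of $m$, and between $1/2$ and $1$ in terms of $n/m$. The natural place to seek an improvement is Step 4, where the SWPT rule loses a multiple of $\Delta$ on each remaining machine. No attempt has been made to optimize the constants, and the algorithm has not been tested computationally.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay, SETH-based lower bounds for subset sum and bicriteria path, ACM Trans. Algorithms 18 (2022).

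[2] J.M. van den Akker, J.A. Hoogeveen and S.L. van de Velde, Parallel machine scheduling by column generation, Oper. Res. 47 (1999) 862–872.

[3] M. von Aspern, A.S. Schulz and E. Vairo, Via a new LP relaxation: stronger performance guarantees for WSEPT, and an LP-based proof of Kawaguchi & Kyan, arXiv:2611.30731 (2026).

[4] F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Nat. Acad. Sci. U.S.A. 32 (1946) 331–332.

[5] H. Belouadah and C.N. Potts, Scheduling identical parallel machines to minimize total weighted completion time, Discrete Appl. Math. 48 (1994) 201–218.

[6] K. Bringmann, A. Dürr and K. Węgrzycki, Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling, arXiv:2603.12999 (2026). (An earlier reduction for this problem in which, as in Section 5, weights are graded by batch.)

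[7] M. Buchem, L. Rohwedder, T. Vredeveld and A. Wiese, Additive approximation schemes for load balancing problems, arXiv:2007.09333 (2020).

[8] J. Bruno, E.G. Coffman Jr and R. Sethi, Scheduling independent tasks to reduce mean finishing time, Comm. ACM 17 (1974) 382–387.

[9] L.M.A. Chan, A. Muriel and D. Simchi-Levi, Parallel machine scheduling, linear programming, and parameter list scheduling heuristics, Oper. Res. 46 (1998) 729–741.

[10] Z.-L. Chen and W.B. Powell, Solving parallel machine scheduling problems by column generation, INFORMS J. Comput. 11 (1999) 78–94.

[11] W.L. Eastman, S. Even and I.M. Isaacs, Bounds for the optimal scheduling of n jobs on m processors, Management Sci. 11 (1964) 268–279.

[12] L. Epstein and A. Levin, Minimum total weighted completion time: faster approximation schemes, arXiv:1404.1059 (2014).

[13] M.R. Garey and D.S. Johnson, Computers and Intractability (Freeman, San Francisco, CA, 1979).

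[14] M.X. Goemans and D.P. Williamson, Two-dimensional Gantt charts and a scheduling algorithm of Lawler, SIAM J. Discrete Math. 13 (2000) 281–294.

[15] R. Hoberg and T. Rothvoss, A logarithmic additive integrality gap for bin packing, in: Proc. 28th ACM-SIAM Symposium on Discrete Algorithms (2017) 2616–2625.

[16] N. Karmarkar and R.M. Karp, An efficient approximation scheme for the one-dimensional bin-packing problem, in: Proc. 23rd IEEE Symposium on Foundations of Computer Science (1982) 312–320.

[17] T. Kawaguchi and S. Kyan, Worst case bound of an LRF schedule for the mean weighted flow-time problem, SIAM J. Comput. 15 (1986) 1119–1129.

[18] A. Kramer, M. Dell'Amico and M. Iori, Enhanced arc-flow formulations to minimize weighted completion time on identical parallel machines, European J. Oper. Res. 275 (2019) 67–79.

[19] A. Kurpisz, M. Mastrolilli, C. Mathieu, T. Mömke, V. Verdugo and A. Wiese, Semidefinite and linear programming integrality gaps for scheduling identical machines, Math. Programming 172 (2018) 231–248.

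[20] T.J. Lyons and W.A. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Astérisque 157–158 (1988) 249–271.

[21] D.B. Shmoys and É. Tardos, An approximation algorithm for the generalized assignment problem, Math. Programming 62 (1993) 461–474.

[22] M. Skutella and G.J. Woeginger, A PTAS for minimizing the total weighted completion time on identical parallel machines, Math. Oper. Res. 25 (2000) 63–75.

[23] W.E. Smith, Various optimizers for single-stage production, Naval Res. Logist. Quart. 3 (1956) 59–66.
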